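# LOCAL-TO-GLOBAL DIMINISHING RETURNS IN BILEVEL OPTIMIZATION WITH RANDOMLY PERTURBED SUBMODULAR LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-gap methods for bilevel optimization (BLO) with a submodular lower level (LL) guarantee stationarity and require a continuous leader. This work obtains global guarantees under two conditions on individual LL variables. The gain from switching a variable on must be nondecreasing with diminishing returns. Its cost must carry independent noise whose distribution function is continuous, and concave above the smallest gain. Both hold for every graph-cut LL whose unary costs the leader lowers linearly, provided the radius of uniform noise is at least the largest cost of switching on a single variable.

Under these conditions, we prove that the expectation of every nondecreasing submodular function of the exact LL minimizer has diminishing returns in the leader's decision. This is the counterpart, for an optimizing follower, of the Mossel–Roch theorem on threshold cascades. A discrete leader can therefore minimize this expectation plus any submodular cost to additive error $\varepsilon$, or maximize it under a cardinality budget within the optimal factor $1-1/e$, up to $\varepsilon$. Both take polynomially many submodular function minimization (SFM) calls. For uniform noise and a linear payoff, a value-gap method gives a continuous leader the same factor with $\mathcal O(\varepsilon^{-4})$ calls. At any fixed fraction of the required radius below one, both discrete problems become NP-hard.

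## 1 INTRODUCTION

In BLO, a leader commits to an upper-level (UL) decision and is scored on a follower's optimal reply. In graph-cut segmentation or the selection of complementary projects, that reply can be computed by SFM. Anonymous (2027) exploit this in BiGAP, which smooths a value-gap penalty and reaches an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-4})$ SFM calls. Stationarity does not bound the distance to the optimal value, and that paper leaves open the tractability of problems that are discrete at both levels. We study both issues for the smoothed problem

$$\min_{x\in\mathcal X}\ \mathbb E_\theta\, f\big(x,y^\star(x,\theta)\big),\qquad y^\star(x,\theta)\in\arg\min_{y\in\{0,1\}^d}\big\{g(x,y)+\theta^\top y\big\}.\tag{1}$$

Here $x\in\mathbb R^p$ may be binary or continuous, and $g(x,\cdot)$ is submodular. The follower sees the noise $\theta$, and the leader knows only its law. We call the coordinates of $y$ *sites*.

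A global theory meets three obstacles. The first is **T1) the argmin destroys submodularity.** Partial minimization preserves submodularity of the optimal value (Topkis, 1978), but the leader is scored on the minimizer. The one-site energy $y(3/2-x_1-x_2)$ already responds to binary $x$ with $x_1x_2$.

For threshold cascades, random thresholds repair this defect (Kempe et al., 2003; Mossel & Roch, 2010). However, **T2) an optimizing follower is not a cascade.** With $g=-y_1y_2$ and $\theta>0$, no site switches on alone, yet the follower takes both when $\theta_1+\theta_2<1$. Conditioning on a response confines $\theta$ to a polyhedron that can have exponentially many facets. The cascade proof relies on the remaining thresholds being independent.

Finally, **T3) eliminating a site leaves the class.** Minimizing the graph-cut energy $y_0(2-y_1-y_2-y_3)$ over $y_0$ gives $-y_1y_2y_3$, whose gains have increasing returns. This blocks a direct induction on sites. We ask:

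**(Q)** *When does smoothing make BLO with a submodular LL globally tractable?*

We show that diminishing returns at each site suffice. Our contributions are:

**C1) A local-to-global theorem.** Under the gain and noise conditions of Assumptions 1 and 2, Section 2 couples the responses to two UL increments so that their union has the law of the response to both. Diminishing returns therefore pass through the argmin.

**C2) Fully discrete BLO.** Under the same assumptions, Section 3.1 gives global minimization to additive error $\varepsilon$, and budgeted maximization within $1-1/e$ up to $\varepsilon$.

**C3) A global value-gap method.** For uniform noise and a nonnegative linear payoff, Section 3.2 obtains the factor $1-1/e$ from the two-SFM oracle of BiGAP.

**C4) Sharpness.** Section 4 shows that neither the smoothing radius nor the factor can be improved in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

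**Related work.** The closest result is the theorem of Mossel & Roch (2010), conjectured by Kempe et al. (2003). It concerns the least fixed point of a random threshold map. Ours concerns the global energy minimizer, which is also the equilibrium that low-noise logit dynamics select in the associated potential game (Blume, 1993). We know of no earlier result of this kind for the minimizer, even for graph cuts.

Our proof uses the triggering sets of Kempe et al. (2003). A threshold function is a mixture of triggering sets only under sign conditions of all orders (see Chen et al., 2022). We use mixtures with negative weights.

Bresler et al. (2019) derive submodular influence in ferromagnetic Ising models from the inequality of Griffiths et al. (1970), which needs fields of one sign. Zhou et al. (2026) study submodularity of the follower's optimal value in network interdiction. For the hardness of general discrete BLO, see Sugishita & Carvalho (2026) and Grüne et al. (2026).

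| Work | Follower | UL variable | Guarantee |
|---|---|---|---|
| BiGAP | Exact SFM | Continuous | Stationarity of a smoothed penalty |
| Mossel & Roch | Threshold cascade | Discrete | Submodular influence |
| Bresler et al. | Ising measure, one-signed fields | Discrete | Submodular influence |
| This work (Assumptions 1, 2) | Exact SFM, random costs | Either | Diminishing returns, global bounds |

Table 1: Follower models and guarantees.

**Notation.** Vectors are ordered componentwise, with maximum $\vee$ and minimum $\wedge$. A function $\psi$ on a lattice is submodular if $\psi(z)+\psi(z')\ge\psi(z\vee z')+\psi(z\wedge z')$. The UL domain $\mathcal D\supseteq\mathcal X$ is a product of $p$ factors, each $\{0,1\}$ or $[0,1]$. We write $e_i$ for a unit vector, $|x|$ for the coordinate sum, and $\Pi$ for Euclidean projection.

## 2 DIMINISHING RETURNS OF THE SMOOTHED RESPONSE

Section 2.1 states the local conditions. Section 2.2 gives their global consequence.

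### 2.1 Local Conditions and Examples

**Definition 1 (Diminishing returns).** A function $\psi$ on $\mathcal D$ or $\mathcal D\times\{0,1\}^d$ is *DR* if it is nondecreasing and

$$\psi(z+a)+\psi(z+b)\ \ge\ \psi(z)+\psi(z+a+b)$$

whenever $a,b\ge0$ and all four points lie in its domain.

On a binary domain, DR means nondecreasing and submodular. Define the *gain* of site $i$ by

$$m_i(x,y):=g(x,y_{i=0})-g(x,y_{i=1}).$$

It does not depend on $y_i$.

**Assumption 1 (Local diminishing returns).** *Every gain $m_i$ is DR in $(x,y)$.*

Monotonicity of the gains makes $g(x,\cdot)$ submodular, so a response costs one SFM call. Assumption 1 holds for $g(x,y)=g_0(y)-y^\top Bx$ when $B$ is entrywise nonnegative and $g_0$ is a sum of terms of the following kinds.

- Arbitrary unary terms, and directed or undirected cuts with nonnegative weights. Their gains are affine and nondecreasing.
- Set-up costs $c\max_{j\in S}y_j$ with $c\ge0$. The gain of $i\in S$ is $c\max_{j\in S\setminus\{i\}}y_j-c$.
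- Load costs $h(a^\top y)$ with $a\ge0$ and $h'$ nonincreasing and convex, such as $\log(1+a^\top y)$. The gain is a concave nondecreasing function of the other sites' load.

**Assumption 2 (Concave noise).** *The $\theta_i$ are independent. Each $F_i(t):=\mathbb P(\theta_i\le t)$ is continuous on $\mathbb R$ and concave on $[m_i(0,0),\infty)$.*

For example, *cube smoothing* draws $\theta$ uniformly from $[-\varrho,\varrho]^d$. For $\varrho>0$, it satisfies Assumption 2 exactly when

$$\varrho\ \ge\ \varrho_\star:=\max_i\{g(0,e_i)-g(0,0)\}.\tag{2}$$

Independence and continuity make the LL minimizer unique almost surely for each $x$. The optimistic and pessimistic objectives therefore agree. At ties, $y^\star$ denotes the greatest minimizer.

### 2.2 The Local-to-Global Theorem

**Theorem 1 (Union coupling).** *Suppose Assumptions 1 and 2 hold. Let $a,b\ge0$ with $x,\ x+a,\ x+b,\ x+a+b\in\mathcal D$. There are jointly distributed random vectors $Y_0,Y_a,Y_b\in\{0,1\}^d$ such that $Y_0\le Y_a\wedge Y_b$ and, in law,*

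$$Y_0\sim y^\star(x,\theta),\quad Y_a\sim y^\star(x+a,\theta),\quad Y_b\sim y^\star(x+b,\theta),\quad Y_a\vee Y_b\sim y^\star(x+a+b,\theta).$$

Appendix A contains the proof. By **T1**, using the same $\theta$ at all four points cannot work in general.

The proof first writes the minimizer as a limit of nested circuits with one random threshold gate per site. It then replaces each gate by a signed mixture of OR gates. This leaves the law of each response unchanged, and a circuit of OR gates satisfies the union identity exactly. The main step shows that the resulting signed law of $(Y_0,Y_a,Y_b)$ is nonnegative. Along a chain of inputs, only one step of each gate matters: the step at which it switches on. Two chains therefore involve only second differences, whose sign the assumptions control.

**Corollary 1 (Global diminishing returns).** *Under Assumptions 1 and 2, if $u$ is DR in $(x,y)$, then*

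$$U(x):=\mathbb E_\theta\,u\big(x,y^\star(x,\theta)\big)\tag{3}$$

*is DR on $\mathcal D$.*

The condition on the gains is also necessary, in the following sense. For a set $I$ of sites, the *$I$-subproblem* leaves $I$ to the follower and makes the other sites binary UL variables.

**Corollary 2 (Equivalence).** *Use cube smoothing with $\varrho>0$ and $\varrho\ge\max_i\sup|m_i|$. Then Assumption 1 holds if and only if the conclusion of Corollary 1 holds in every subproblem.*

Appendix A.5 proves both corollaries. Concavity of the noise cannot be dropped either. One site with gain $m_1(0,0)+cx$, where $c>0$, and payoff $u=y_1$ has $U(x)=F_1(m_1(0,0)+cx)$.

*Remark 1 (Seed constraints).* Corollary 1 remains true under coupled constraints $y_i\ge x_j$ with $x_j$ binary. Adding $-Mx_jy_i$ to $g$ preserves both assumptions. For each $\theta$, the response equals the constrained one once $M$ is large, and the DR inequalities survive the limit.

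## 3 GLOBAL OPTIMIZATION BY SFM

Given Corollary 1, established methods of submodular optimization apply to (1). The results below count LL SFM calls.

### 3.1 Fully Discrete Problems

A leader who pays for active sites has $f=r+u$, where $r$ is the direct cost of the decision. A leader who benefits from them has $f=-u$.

**Theorem 2 (Discrete leader).** *Suppose Assumptions 1 and 2 hold with $\mathcal D=\{0,1\}^p$, and let $u$ be DR with values in $[0,1]$. Let $\varepsilon,\delta\in(0,1)$.*

*(i) For every submodular $r:\mathcal D\to[0,1]$, a randomized algorithm making $\mathcal O(p^2\varepsilon^{-2})$ SFM calls returns $\hat x\in\mathcal D$ with*

$$\mathbb E\,[r(\hat x)+U(\hat x)]\le\min_{x\in\mathcal D}\{r(x)+U(x)\}+\varepsilon.$$

*(ii) For every budget $k\in\{1,\dots,p\}$, a randomized algorithm making $\mathcal O(pk^3\varepsilon^{-2}\log(2p/\delta))$ SFM calls returns $\hat x$ with $|\hat x|\le k$ such that, with probability at least $1-\delta$,*

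$$U(\hat x)\ge(1-1/e)\max_{|x|\le k}U(x)-\varepsilon.$$

Appendix B.1 contains the proof. In part (i), the Lovász extension of the bilevel objective is a convex relaxation with no integrality gap. For this class of smoothed problems, it supplies the exact UL relaxation and rounding that Anonymous (2027, Appendix H) leave open.

### 3.2 A Value-Gap Method for a Continuous Leader

Let $f=-w^\top y$, and let $v(x,\theta)$ be the LL optimal value. The value-gap penalty is

$$p_\gamma(x,\theta):=\min_y\big\{-w^\top y+\gamma\big(g(x,y)+\theta^\top y-v(x,\theta)\big)\big\}.$$

Algorithm 1 uses BiGAP's two-SFM gradient of this penalty. It perturbs the unary costs and queries a randomly shrunken iterate. The shrinking is the boosting device of Zhang et al. (2022).

> **Algorithm 1** Boosted value-gap descent
>
> **Require:** $x^0\in\mathcal X$, penalty $\gamma$, radius $\varrho$, stepsize $\eta$, horizon $T$
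>
> For $t=0,\dots,T-1$:
> 1. Draw $\theta\sim\mathrm{Unif}([-\varrho,\varrho]^d)$ and $s\sim\mathrm{Unif}([0,1])$, and set $z\leftarrow sx^t$.
> 2. Compute $y^1\leftarrow y^\star(z,\theta-w/\gamma)$ and $y^2\leftarrow y^\star(z,\theta)$ by SFM.
> 3. Set $G^t\leftarrow e^{s-1}\gamma\big(\nabla_xg(z,y^1)-\nabla_xg(z,y^2)\big)$.
> 4. Set $x^{t+1}\leftarrow\Pi_{\mathcal X}(x^t-\eta G^t)$.
>
> **Ensure:** $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$

**Theorem 3 (Global guarantee for Algorithm 1).** *Let $\mathcal X\subseteq\mathcal D=[0,1]^p$ be nonempty, compact and convex. Suppose Assumption 1 holds and each $g(\cdot,y)$ is $C^1$ with $\|\nabla_xg\|_2\le L_g$, where $L_g>0$. Let $u=w^\top y$ with $w\ge0$ and $|w|\le1$. Use cube smoothing with $\varrho>0$ satisfying (2). For $\varepsilon>0$, set*

$$\gamma=\frac1{\varrho\varepsilon},\qquad T=\Big\lceil\frac{16pL_g^2}{\varrho^2\varepsilon^4}\Big\rceil,\qquad\eta=\frac{\sqrt p}{2\gamma L_g\sqrt T}.$$

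*Then Algorithm 1 makes $2T$ SFM calls, and $\mathbb E\,U(\hat x)\ge(1-1/e)\max_{\mathcal X}U-\varepsilon$.*

Appendix B.2 contains the proof. The exponent of $\varepsilon$ is the same as in BiGAP's stationarity bound. Here it includes the growth of $\gamma$, and the guarantee concerns the global optimum of (1).

## 4 SHARPNESS OF THE SMOOTHING RADIUS

Condition (2) asks for noise comparable to the cost of switching on a site. In the worst case, nothing less suffices.

**Theorem 4 (Computational threshold).** *Fix a rational $\kappa\in[0,1]$. Consider binary-leader instances with affine nondecreasing gains, nonnegative linear $u$, affine $r$, and $\varrho_\star=1$. Use cube smoothing of radius $\kappa$, where $\kappa=0$ means no noise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ achieves any of the following.*

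*(i) For $\kappa<1$, the guarantee of Theorem 2(i).*

*(ii) For $\kappa<1$, the guarantee of Theorem 2(ii) with $\delta=1/3$ and any positive constant in place of $1-1/e$.*

*(iii) For $\kappa=1$, the same guarantee with a constant larger than $1-1/e$.*

Appendix C contains the proof. All these instances have graph-cut LLs and satisfy Assumption 1.

## 5 CONCLUSIONS AND FUTURE WORK

Under local diminishing returns and concave noise, diminishing returns pass through the exact minimizer of a submodular LL. This gives global guarantees for discrete and continuous leaders, with no restriction on the UL dimension or the interaction graph.

The guarantees concern the smoothed problem (1), and Theorem 4 shows that they do not transfer to the unperturbed one. They do not cover general coupled constraints or nonmonotone losses, including the Hamming losses in the experiments of Anonymous (2027). It remains open whether Theorem 1 holds for a follower who samples from a Gibbs measure with random fields.

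## REFERENCES

Anonymous. Bilevel optimization with discrete submodular lower levels. Under review, ICLR 2027.

H. Bekić. Definable operations in general algebras, and the theory of automata and flowcharts. *LNCS* 177, 1984.

L. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5, 1993.

G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. Higher order monotonicity and submodularity of influence in social networks: From local to global. *Information and Computation*, 285, 2022.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

R. Griffiths, C. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *Journal of Mathematical Physics*, 11, 1970.

C. Grüne, J. Orlin, and L. Wulf. Linear objective problems: A complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

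E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 13, 2012.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 39, 2010.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

N. Sugishita and M. Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369, 2026.

D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

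B. Zhou, R. Jiang, and S. Shen. Supermodularity and submodularity in network interdiction. arXiv:2606.10345, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOFS FOR THE LOCAL-TO-GLOBAL THEOREM

**Setup.** Fix $x,a,b$. Identify $s\in\{0,1\}^2$ with the UL point $x+s_1a+s_2b$, and write arguments in the order $(y,s)$. By Assumption 1, each gain is nondecreasing and submodular in $(y,s)$. Its values lie in the interval on which $F_i$ is concave.

Extend $g$ and the gains multilinearly to $y\in[0,1]^d$, so that $m_i=-\partial g/\partial y_i$. The extension at $y$ is the expected value at the binary vector $(\mathbf 1\{V_j\le y_j\})_j$, where the $V_j$ are independent and uniform on $[0,1]$. For fixed $V$, this rounding preserves $\vee$ and $\wedge$. The extended gains therefore keep all three properties above.

### A.1 The Minimizer as a Nested Circuit

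A *$k$-context* is a vector $z=(y_{k+1},\dots,y_d,s)\in[0,1]^{d-k}\times\{0,1\}^2$. Let $Y_k^\theta(z)$ be the greatest minimizer of $g(y,z)+\sum_{i\le k}\theta_iy_i$ over $y\in\{0,1\}^k$. This objective is submodular in $y$ and has decreasing differences in $(y,z)$. Hence the greatest minimizer exists and is nondecreasing in $z$ (Topkis, 1978).

In particular, $Y_d^\theta(s)$ is the LL response. For $y\in\{0,1\}^{k-1}$, we write $m_k(y,z)$ with the irrelevant $k$-th coordinate omitted.

**Lemma 1 (Integral threshold rule).** *For every $k\ge1$ and every $k$-context $z$,*

$$Y_k^\theta(z)=\big(Y_{k-1}^\theta(\beta^\theta,z),\,\beta^\theta\big),\qquad\beta^\theta=\mathbf 1\Big\{\theta_k\le\int_0^1m_k\big(Y_{k-1}^\theta(t,z),z\big)\,dt\Big\}.\tag{4}$$

*Proof.* Let $\nu(t)$ be the minimum of $g(y,t,z)+\sum_{i<k}\theta_iy_i$ over $y\in\{0,1\}^{k-1}$. It is a minimum of finitely many affine functions of $t$, with slopes $-m_k(y,z)$. The integral in (4) therefore equals $\nu(0)-\nu(1)$.

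The greatest minimizer has $y_k=1$ exactly when some minimizer does, that is, when $\nu(1)+\theta_k\le\nu(0)$. Its other coordinates form the greatest minimizer given $y_k$. □

We now discretize (4) and allow more general gates. Fix $N\ge1$ and put $t_j=j/N$. Define the finite lattices

$$\mathcal Z_k:=\{0,t_1,\dots,t_N\}^{d-k}\times\{0,1\}^2,\qquad\mathcal L_k:=\big(\{0,1\}^{k-1}\times\mathcal Z_k\big)^N.$$

A *gate* for site $k$ is any nondecreasing map $h_k:\mathcal L_k\to\{0,1\}$. Given gates, define $C_k:\mathcal Z_k\to\{0,1\}^k$ as follows. The value of $C_0$ is the empty vector, and

$$q_k(z):=\big((C_{k-1}(t_j,z),z)\big)_{j=1}^N,\qquad\beta:=h_k(q_k(z)),\qquad C_k(z):=\big(C_{k-1}(\beta,z),\beta\big).\tag{5}$$

By induction, $q_k$ and $C_k$ are nondecreasing. With a single level $t=0$, the recursion would be the elimination rule of Bekić (1984) for least fixed points.

The *threshold gates* are

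$$h_k(q)=\mathbf 1\Big\{\theta_k\le\frac1N\sum_{j=1}^Nm_k(q^j)\Big\},\qquad q=(q^1,\dots,q^N).\tag{6}$$

**Lemma 2 (Convergence).** *For every $\theta$, the circuit with gates (6) satisfies $C_d=Y_d^\theta$ for all large $N$.*

*Proof.* Let $\tau=\max_k(\max m_k-\min m_k)/N$ and $\theta'=\theta-\tau\mathbf 1$. We show by induction that $Y_k^\theta\le C_k\le Y_k^{\theta'}$ on $\mathcal Z_k$.

The integrand in (4) is nondecreasing. Its right Riemann sum thus lies between the integral and the integral plus $\tau$. Together with the induction hypothesis and monotonicity of $m_k$, this gives $\beta^\theta\le\beta\le\beta^{\theta'}$. Therefore

$$Y_{k-1}^\theta(\beta^\theta,z)\le Y_{k-1}^\theta(\beta,z)\le C_{k-1}(\beta,z)\le Y_{k-1}^{\theta'}(\beta,z)\le Y_{k-1}^{\theta'}(\beta^{\theta'},z),$$

which completes the induction.

For small $\tau$, every minimizer for $\theta'$ is also a minimizer for $\theta$, because there are finitely many labels. Then $Y_d^{\theta'}\le Y_d^\theta$, and equality holds throughout. □

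### A.2 One Switch per Gate

Let $\widehat{\mathcal L}_k$ be $\mathcal L_k$ with a new least element $\bot$ and a new greatest element $\top$. Extend every gate by $h_k(\bot)=0$ and $h_k(\top)=1$.

A *switch* of gate $k$ is a functional $h_k\mapsto h_k(q')-h_k(q)$, where $q\le q'$ are fixed elements of $\widehat{\mathcal L}_k$. A *switch sum* in $h_1,\dots,h_k$ is a finite sum of products $\prod_{i\le k}\sigma_i(h_i)$, where each $\sigma_i$ is a switch of gate $i$. Empty sums and products are allowed.

**Lemma 3 (Chain expansion).** *Let $z_1\le\dots\le z_n$ in $\mathcal Z_k$, and fix $c_1,\dots,c_n\in\{0,1\}^k$. There is a switch sum that equals*

$$\mathbf 1\{C_k(z_1)=c_1,\dots,C_k(z_n)=c_n\}$$

*for every choice of the gates $h_1,\dots,h_k$.*

*Proof.* The case $k=0$ is the empty product. Let $k\ge1$.

Build a nondecreasing path in $\widehat{\mathcal L}_k$ as follows. Step from $\bot$ to $q_k(z_1)$. For each $\ell<n$, pass from $q_k(z_\ell)$ to $q_k(z_{\ell+1})$ by replacing the $N$ entries one at a time, *in the order $j=N,N-1,\dots,1$*. Finally, step from $q_k(z_n)$ to $\top$. The gate $h_k$ changes from 0 to 1 at exactly one step, and we split the indicator according to that step.

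Consider the step that replaces entry $j$ between $z_\ell$ and $z_{\ell+1}$. Before it, entries $1,\dots,j$ use $z_\ell$ and the others use $z_{\ell+1}$. After it, entry $j$ also uses $z_{\ell+1}$. If $h_k$ changes here, the bit $\beta$ in (5) is 0 at $z_1,\dots,z_\ell$ and 1 at $z_{\ell+1},\dots,z_n$.

Both endpoints of this step are determined by the values of $C_{k-1}$ at the following points. If $h_k$ changes at this step, so are all $n$ outputs.

$$\begin{aligned}(0,z_1)\le\dots\le(0,z_\ell)&\le(t_1,z_\ell)\le\dots\le(t_j,z_\ell)\\&\le(t_j,z_{\ell+1})\le\dots\le(t_N,z_{\ell+1})\le(1,z_{\ell+1})\le\dots\le(1,z_n).\end{aligned}$$

These points form a chain in $\mathcal Z_{k-1}$, because of the order in which entries were replaced. For the first and last steps, the corresponding chains are

$$(t_1,z_1)\le\dots\le(t_N,z_1)\le(1,z_1)\le\dots\le(1,z_n),$$

$$(0,z_1)\le\dots\le(0,z_n)\le(t_1,z_n)\le\dots\le(t_N,z_n).$$

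None of these chains depends on the gates.

Fix a step, and let $\omega$ be a nondecreasing sequence in $\{0,1\}^{k-1}$ indexed by its chain. Substituting $\omega$ for the values of $C_{k-1}$ gives fixed endpoints $q_\omega\le q'_\omega$ and a fixed list of $n$ outputs. Call $\omega$ admissible if this list is $(c_1,\dots,c_n)$. The indicator in the lemma equals

$$\sum_{\text{steps}}\ \sum_{\omega\text{ admissible}}\mathbf 1\{C_{k-1}=\omega\text{ on the chain of the step}\}\,\big(h_k(q'_\omega)-h_k(q_\omega)\big).$$

By induction, each indicator here is a switch sum in $h_1,\dots,h_{k-1}$. The last factor is a switch of gate $k$. □

### A.3 Signed Mixtures of OR Gates

The threshold gates (6) are independent, with means

$$\alpha_k(q):=F_k\Big(\frac1N\sum_jm_k(q^j)\Big),\qquad\alpha_k(\bot):=0,\qquad\alpha_k(\top):=1.$$

**Lemma 4.** *The function $\alpha_k$ is nondecreasing and submodular on $\widehat{\mathcal L}_k$.*

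*Proof.* Monotonicity is clear. Comparable pairs satisfy the submodular inequality with equality, so take $q,q'\in\mathcal L_k$.

Let $A,A',I,J$ be the average gains at $q,\ q',\ q\wedge q',\ q\vee q'$. Then $I\le\min\{A,A'\}$ and $J\le A+A'-I$. Since $F_k$ is nondecreasing and concave on $[I,\infty)$,

$$F_k(I)+F_k(J)\le F_k(I)+F_k(A+A'-I)\le F_k(A)+F_k(A').\qquad\square$$

For $c\in\widehat{\mathcal L}_k\setminus\{\top\}$, define the *OR gate* $o_c(q):=\mathbf 1\{q\not\le c\}$. It is nondecreasing, respects the conventions at $\bot$ and $\top$, and satisfies

$$o_c(q\vee q')=o_c(q)\vee o_c(q').\tag{7}$$

Define real numbers $\mu_k(c)$, working from the top of the lattice downward, by

$$\sum_{c\ge q,\ c\ne\top}\mu_k(c)=1-\alpha_k(q),\qquad q\in\widehat{\mathcal L}_k\setminus\{\top\}.$$

Taking $q=\bot$ shows that they sum to 1. Hence

$$\sum_c\mu_k(c)\,o_c(q)=\alpha_k(q)\qquad\text{for all }q\in\widehat{\mathcal L}_k.\tag{8}$$

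The weights may be negative. For a function $H$ of the gates, put

$$\widetilde{\mathbb E}H:=\sum_{c_1,\dots,c_d}\Big(\prod_k\mu_k(c_k)\Big)H(o_{c_1},\dots,o_{c_d}).$$

Write $\mathbb EH$ for the expectation under the threshold gates.

**Lemma 5 (Agreement and positivity).** *If $H$ and $H'$ are switch sums in $h_1,\dots,h_d$, then $\widetilde{\mathbb E}H=\mathbb EH$ and $\widetilde{\mathbb E}[HH']\ge0$.*

*Proof.* Both functionals are linear and factor over the gates. It suffices to treat one gate, whose index we drop. By (8), a switch has mean $\alpha(q')-\alpha(q)$ under both, which proves the first claim.

For the second, take $q\le q'$ and $r\le r'$. Identity (7) says $(1-o_c(q))(1-o_c(r))=1-o_c(q\vee r)$. Expanding the product and using (8) gives

$$\sum_c\mu(c)\big(o_c(q')-o_c(q)\big)\big(o_c(r')-o_c(r)\big)=\alpha(q'\vee r)+\alpha(q\vee r')-\alpha(q'\vee r')-\alpha(q\vee r).$$

The elements $q'\vee r$ and $q\vee r'$ have join $q'\vee r'$, and their meet is at least $q\vee r$. The right side is therefore nonnegative by Lemma 4. □

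**Lemma 6 (Union identity).** *If all gates are OR gates, then $C_k(z\vee z')=C_k(z)\vee C_k(z')$ for all $z,z'\in\mathcal Z_k$.*

*Proof.* We use induction on $k$. Since $(t_j,z\vee z')=(t_j,z)\vee(t_j,z')$, the induction hypothesis gives $q_k(z\vee z')=q_k(z)\vee q_k(z')$. By (7), the bit at $z\vee z'$ is $\beta\vee\beta'$, where $\beta$ and $\beta'$ are the bits at $z$ and $z'$. Apply the induction hypothesis again, to $(\beta,z)$ and $(\beta',z')$. □

### A.4 Proof of Theorem 1

For $c_0,c_a,c_b\in\{0,1\}^d$, define

$$\pi_N(c_0,c_a,c_b):=\widetilde{\mathbb E}\Big[\mathbf 1\{C_d(0,0)=c_0,\ C_d(1,0)=c_a\}\cdot\mathbf 1\{C_d(0,1)=c_b\}\Big].$$

Each of the two indicators concerns a chain of inputs, so each is a switch sum by Lemma 3. Lemma 5 gives $\pi_N\ge0$. The total mass is $\widetilde{\mathbb E}1=1$, so $\pi_N$ is a probability distribution. It is supported on $c_0\le c_a\wedge c_b$, because every circuit is nondecreasing.

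Lemmas 6, 3 and 5 give, for every $c\in\{0,1\}^d$,

$$\pi_N(c_a\vee c_b=c)=\widetilde{\mathbb E}\,\mathbf 1\{C_d(1,1)=c\}=\mathbb P\big(C_d(1,1)=c\big),$$

where $\mathbb P$ refers to the threshold gates. Likewise, Lemmas 3 and 5 show that $c_0$, $c_a$ and $c_b$ have the threshold-gate laws of $C_d(0,0)$, $C_d(1,0)$ and $C_d(0,1)$.

By Lemma 2 and bounded convergence, these four laws tend to the laws of the four LL responses as $N\to\infty$. The distributions $\pi_N$ live on a fixed finite set, so a subsequence converges. Its limit is the required law of $(Y_0,Y_a,Y_b)$. □

### A.5 Proofs of Corollaries 1 and 2

The response is nondecreasing in $x$, so $U$ is nondecreasing. In the coupling of Theorem 1, the DR property of $u$ gives

$$\begin{aligned}u(x+a,Y_a)+u(x+b,Y_b)&\ge u(x,Y_a\wedge Y_b)+u(x+a+b,Y_a\vee Y_b)\\&\ge u(x,Y_0)+u(x+a+b,Y_a\vee Y_b).\end{aligned}$$

Taking expectations proves Corollary 1.

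For Corollary 2, the choice of $\varrho$ implies Assumption 2. If Assumption 1 holds, every subproblem inherits both assumptions. Conversely, the $\{i\}$-subproblem with $u=y_i$ has $U=(m_i+\varrho)/(2\varrho)$. If this function is DR, then so is $m_i$. □

## B PROOFS FOR THE ALGORITHMS

We use the regret bound of Zinkevich (2003). Let $\xi^{t+1}=\Pi(\xi^t-\eta G^t)$ on a closed convex set containing $\xi$. Suppose $\|G^t\|_2\le L$, $\|\xi^0-\xi\|_2\le R$, and $\eta=R/(L\sqrt T)$. Then

$$\frac1T\sum_{t<T}\langle G^t,\xi^t-\xi\rangle\le\frac{RL}{\sqrt T}.\tag{9}$$

### B.1 Proof of Theorem 2

*(i)* We follow Hazan & Kale (2012). By Corollary 1, $r+U$ is submodular. Its Lovász extension at $\xi\in[0,1]^p$ is the expected value obtained by thresholding $\xi$ at a uniform level. This extension is convex. Sorting $\xi$ gives a maximal chain in $\{0,1\}^p$, and the consecutive differences of $r+U$ along it form a subgradient (Lovász, 1983).

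Draw one $\theta$ and evaluate $r(x)+u(x,y^\star(x,\theta))$ along this chain. This gives an unbiased subgradient with $p+1$ SFM calls.

The differences of the $u$-term are nonnegative and sum to at most 1. By submodularity, the differences of $r$ over any coordinate set $A$ sum to at most $r(\mathbf 1_A)-r(0)\le1$. Their total is at least $-1$, so their $\ell_1$ norm is at most 3.

Starting at the center of the cube, (9) therefore applies with $L=4$ and $R=\sqrt p/2$. After $T=\lceil4p/\varepsilon^2\rceil$ steps, the average expected suboptimality is at most $\varepsilon$. Return a uniformly chosen iterate, thresholded at a uniform level.

*(ii)* Run $k$ rounds of the greedy algorithm of Nemhauser et al. (1978). Estimate $U$ at each of the at most $pk$ candidates from $\mathcal O(k^2\varepsilon^{-2}\log(2p/\delta))$ fresh samples. By Hoeffding's inequality, all estimates are within $\varepsilon/(2k)$ with probability at least $1-\delta$.

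Let $\Delta_t$ be the optimal value minus the value after $t$ rounds. Since $U$ is DR, some candidate gains at least $\Delta_t/k$. Hence $\Delta_{t+1}\le(1-1/k)\Delta_t+\varepsilon/k$, and $\Delta_k\le\Delta_0/e+\varepsilon$. Finally, $\Delta_0$ is at most the optimal value because $U\ge0$. □

### B.2 Proof of Theorem 3

**The smoothed penalty.** Let $P(x):=-\mathbb E\,p_\gamma(x,\theta)$. Integrating the slope of $v$ in the direction $w$ gives

$$P(x)=\gamma\,\mathbb E\big[v(x,\theta)-v(x,\theta-w/\gamma)\big]=\int_0^1\mathbb E\,w^\top y^\star(x,\theta-tw/\gamma)\,dt.$$

Shifting the noise downward preserves Assumption 2. By Corollary 1, $P$ is nonnegative and DR.

The same shift can only increase the response. It changes the law of $\theta$ by at most $|w|/(2\varrho\gamma)$ in total variation. Thus

$$U\le P\le U+\varepsilon/2.\tag{10}$$

At each $x$, both LL minimizers are almost surely unique, and hence locally constant in $x$. By dominated convergence, $P$ is $C^1$ and

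$$\mathbb E[G^t\mid x^t=x]=-\int_0^1e^{s-1}\nabla P(sx)\,ds,\qquad\|G^t\|_2\le2\gamma L_g.$$

**The boosting inequality.** This calculation is from Zhang et al. (2022). A continuous DR function is concave along nonnegative directions. Let $x^\star$ maximize $U$ on $\mathcal X$. For $z\in\mathcal D$, we have $\nabla P(z)\ge0$ and $(x^\star\vee z)-z\le x^\star$. Therefore

$$\langle\nabla P(z),x^\star\rangle\ge P(x^\star\vee z)-P(z)\ge P(x^\star)-P(z).$$

Integration by parts gives

$$\int_0^1e^{s-1}\langle\nabla P(sx),x\rangle\,ds=P(x)-\frac{P(0)}e-\int_0^1e^{s-1}P(sx)\,ds.$$

Integrate the first inequality at $z=sx$ against $e^{s-1}$ and subtract the identity. Since $P(0)\ge0$,

$$\mathbb E\big[\langle G^t,x^t-x^\star\rangle\mid x^t\big]\ge(1-1/e)P(x^\star)-P(x^t).$$

**Conclusion.** Apply (9) with $R=\sqrt p$ and $L=2\gamma L_g$. The choice of $T$ gives $\mathbb EP(\hat x)\ge(1-1/e)P(x^\star)-\varepsilon/2$. Inequality (10) completes the proof. □

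## C PROOF OF THEOREM 4

In every minimizer, a site is on if its gain exceeds $\theta_i$ and off if its gain is below $\theta_i$.

For $\kappa<1$ and an integer $n\ge2$, put $\lambda=(1-\kappa)/(n-\frac12)$. Consider a site with gain $-1+\lambda j$, where $j$ is a fixed integer. If $j\le n-1$, the gain is below $-\kappa$ and the site is never on. If $j=n$, the gain is $-\kappa+\lambda/2$. The site is then on with probability $\pi=\min\{1,\lambda/(4\kappa)\}$, read as 1 when $\kappa=0$. In all cases $\pi\ge(1-\kappa)/(4n)$.

*(i)* Take a graph with $p$ vertices and $d\ge1$ edges, and use $n=2$. Set

$$g=\sum_{e=\{j,l\}}y_e\big(1-\lambda(x_j+x_l)\big),\qquad u=\frac{|y|}{p+d},\qquad r=\frac{\pi(p-|x|)}{p+d}.$$

If $E(x)$ counts the edges inside $x$, then

$$r(x)+U(x)=\frac{\pi}{p+d}\big(p-|x|+E(x)\big).$$

Deleting one endpoint of each such edge leaves an independent set of size at least $|x|-E(x)$. A minimizer therefore yields a maximum independent set. With $\varepsilon=\pi/(3(p+d))$, Markov's inequality shows that the assumed algorithm returns a minimizer with probability at least $2/3$.

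*(ii)* We adapt the set-cover gadget of Kempe et al. (2003). Take $p$ subsets $S_j$ of $\{1,\dots,n\}$, with $n\ge2$, and a budget $k$. Set

$$g=\sum_{i=1}^ny_i\Big(1-3\sum_{j:\,i\in S_j}x_j\Big)+y_0\Big(1-\lambda\sum_{i=1}^ny_i\Big),\qquad u=y_0.$$

A covered element has gain at least 2 and is always on. An uncovered element has gain at most $-1+\lambda<-\kappa$ and is always off. Hence $U(x)=\pi$ if $x$ is a cover, and $U(x)=0$ otherwise. An algorithm with factor $c>0$, run with $\varepsilon=c\pi/2$, therefore decides set cover.

*(iii)* Use the construction in (ii) without site 0, with $\kappa=1$ and $u=|y|/n$. Almost surely, exactly the covered elements are on. Thus $U(x)$ is the covered fraction.

For every constant $\zeta>0$, approximating maximum $k$-coverage within $1-1/e+\zeta$ is NP-hard (Feige, 1998). The optimum is at least $1/n$ unless all sets are empty. An algorithm with factor $1-1/e+2\zeta$, run with $\varepsilon=\zeta/n$, would achieve that approximation. □
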